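\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Lc}{\hat{\mathrm{L}}}
\newcommand{\Gc}{\hat{\mathcal{G}}}
\newcommand{\Nc}{\hat{\mathcal{N}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Control of multi-consensus:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gambuzza and Frasca stated that links can be added to a directed network of single integrators, or of second-order agents with gains above a spectral threshold, so that prescribed groups of agents reach agreement. We derive both statements from one identity: if the agents of a group listen to the same set of nodes, the difference between any two of them obeys a scalar equation of its own. No assumption on the network is needed, and the stabilizing gains are found exactly. For single integrators and for nonnegative gains, the construction connects only groups that were already connected. For negative gains the threshold can fail on such a network, and we obtain it by completing the graph. The construction need not minimize the number of links, so we also give a short proof for a suitable minimum set of links, assuming that no group meets two root components. For this design we prove the threshold when the gains are nonnegative and the transverse eigenvalues are real, and show that neither restriction can be dropped.
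\end{abstract}

\section{Introduction}

A network of agents reaches consensus when local exchanges of information drive all the states together, a behavior that underlies much of cooperative control \cite{olfati,fax}. When a team has several tasks, agreement is wanted only inside each of several groups. This weaker regime is called multi-consensus, or cluster consensus. The corresponding control problem is to modify a given network so that the groups are those chosen by the designer.

\subsection{Literature review}

Gambuzza and Frasca \cite{GF} treat this problem for single integrators (their Theorem~4.6) and second-order agents (their Theorem~5.2). They make the target partition externally equitable through an integer program. They then compare it with a second partition, built from the reaches of the digraph, using two results of Monaco and Ricciardi Celsi \cite{MR} and the block decomposition of \cite{CV}. The second-order case requires, in addition, the spectrum of a projected Laplacian, several changes of coordinates and a cascade argument.

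Convergence on a given network has been analyzed in other ways. Han, Lu and Chen \cite{HLC} use cluster spanning trees and a cluster form of Hajnal's inequality, in discrete time. Liu and Wong \cite{LW} obtain a necessary and sufficient condition for linear agents by comparing spanning forests of the digraph and of its quotient. Cacace \emph{et al.} \cite{CMMR} design feedback for general linear agents from a decomposition induced by the network. The influence of complex Laplacian eigenvalues on second-order consensus is described in \cite{YCC}.

The idea behind our construction is classical in spectral graph theory: two nodes with the same neighbors give a Laplacian eigenvector supported on the pair, known as a Faria vector \cite{merris}. The closest use of such an idea for control that we know is by Tomaselli \emph{et al.} \cite{taming}, who control cluster synchronization by giving the nodes of a cluster identical connections to the rest of the network. We equalize only the incoming links, but do so inside the cluster as well.

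\subsection{Statement of contribution}

Our purpose is a simpler proof of the two theorems of \cite{GF}. It uses no optimization, no decomposition into reaches, no change of coordinates and no earlier consensus theorem. The contributions are:
\begin{enumerate}
\item an explicit set of links that decouples the differences between agents of a group (Lemma~\ref{lem:pool});
\item a proof of \cite[Theorem~4.6]{GF} without its hypothesis on rooted nodes (Theorem~\ref{th:first});
\item a proof of \cite[Theorem~5.2]{GF} without that hypothesis, together with the exact set of stabilizing gains (Theorem~\ref{th:second}); for negative gains, the threshold of \cite{GF} is obtained with the complete graph;
\item an independent short proof for a suitable minimum set of links, as sought in \cite[Remark~4.7]{GF}, when no group meets two root components (Lemma~\ref{lem:min} and Theorem~\ref{th:min}); here the threshold is proved for nonnegative gains and real transverse eigenvalues.
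\end{enumerate}

Sections~\ref{sec:prel} and~\ref{sec:prob} fix the notation and the problems. Sections~\ref{sec:first} and~\ref{sec:second} prove the two theorems. Section~\ref{sec:min}, which is not needed for them, deals with minimality, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prel}

\subsection{Graph theory}

Let $\mathcal{G}$ be a digraph on $\V=\{1,\ldots,N\}$ without loops or multiple links. The neighbors of $i$ form the set $\mathcal{N}_i=\{j: j\to i \text{ is a link}\}$. The Laplacian acts by
\begin{equation}
\label{eq:lap}
(\mathrm{L}x)_i=\sum_{j\in\mathcal{N}_i}(x_i-x_j).
\end{equation}
Its $i$-th Gershgorin disc has center and radius $|\mathcal{N}_i|$, so its nonzero eigenvalues have positive real part.

A \emph{control layer} is a set of new links, with Laplacian $\mathrm{L}^u$. Adding it to $\mathcal{G}$ gives the controlled digraph $\Gc$, with neighbor sets $\Nc_i$ and Laplacian $\Lc=\mathrm{L}+\mathrm{L}^u$.

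\subsection{Equitable partitions}

For a partition $\pi$ of $\V$ into cells, let $\M(\pi)\subseteq\mathbb{R}^N$ be the space of vectors that are constant on each cell.

\begin{defn}
The partition $\pi$ is an \emph{external equitable partition} (EEP) of $\Gc$ if, for distinct cells $C$ and $D$, all nodes of $C$ have equally many neighbors in $D$.
\end{defn}

Applying $\Lc$ to the indicator vectors of the cells shows that this is equivalent to $\Lc\M(\pi)\subseteq\M(\pi)$. The quotient Laplacian $\Lc_\pi$ is then the restriction of $\Lc$ to $\M(\pi)$.

\begin{defn}
Let $\pi^*$ be the coarsest EEP of $\Gc$ with $\ker\Lc\subseteq\M(\pi^*)$. Let $\Gamma$ be the list of eigenvalues of $\Lc$ left after deleting those of $\Lc_{\pi^*}$, with multiplicities. We denote by $\gamma$ the smallest real part of a nonzero element of $\Gamma$.
\end{defn}

The partition $\pi^*$ exists because the partition into singletons qualifies, and an intersection of spaces $\M(\pi)$ is again such a space. By definition, for every EEP $\pi$,
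\begin{equation}
\label{eq:star}
\ker\Lc\subseteq\M(\pi)\quad\Longrightarrow\quad\M(\pi^*)\subseteq\M(\pi).
\end{equation}
Moreover, $\Gamma$ is the spectrum of the map induced by $\Lc$ on $\mathbb{R}^N/\M(\pi^*)$, and $\gamma>0$ whenever $\Gamma$ has a nonzero element.

\begin{remark}
This $\gamma$ is the constant of \cite[Theorem~5.2]{GF} whenever the latter is defined. The partition called $\pi^*$ there groups the nodes at which the basis vectors of $\ker\Lc$ given in \cite{CV} agree. If it is an EEP, as its quotient Laplacian presupposes, it is therefore our $\pi^*$. The constant is taken there to be the smallest nonzero element of $\Gamma$, which presupposes that $\Gamma$ is real. Multiplicities are counted as in \cite[Example~3]{GF}.
\end{remark}

\section{Problem formulation}
\label{sec:prob}

We are given $\mathcal{G}$ and a target partition $\pi=\{C_1,\ldots,C_Q\}$. We assume that some cell has at least two nodes, since otherwise there is nothing to achieve. As in \cite{GF}, different cells are allowed to reach the same value.

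\subsection{Problem 1. Single integrators}

\emph{Model.} The system $\dot x=-\mathrm{L}x+u$ with the proportional controllers $u=-\mathrm{L}^ux$ becomes
\begin{equation}
\label{eq:first}
\dot x=-\Lc x .
\end{equation}

\emph{Problem.} Find a control layer such that $x_i(t)-x_j(t)\to0$ for all $i,j$ in a common cell and all initial conditions.

\subsection{Problem 2. Second-order dynamics}

\emph{Model.} With real parameters $a,b$ and real gains $k_1,k_2$, the controlled system is
\begin{equation}
\label{eq:second}
\dot x=v,\qquad \dot v=ax+bv-\Lc(k_1x+k_2v).
\end{equation}

\emph{Problem.} Find a control layer and gains such that the multi-consensus manifold $\M(\pi)\times\M(\pi)$ is invariant and \emph{stable}. Stability means that $x_i-x_j$ and $v_i-v_j$ tend to zero exponentially, for all $i,j$ in a common cell and all initial conditions.

The theorems of \cite{GF} assume that no cell has more than one rooted node. Theorem~4.6 asserts that Problem~1 has a solution. Theorem~5.2 asserts that, for some control layer, the manifold of Problem~2 is invariant, and is stable whenever
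\begin{equation}
\label{eq:rule}
k_1>a/\gamma,\qquad k_2>b/\gamma .
\end{equation}

\section{Control of single integrators}
\label{sec:first}

\subsection{Controller design}

For each cell $C_h$ choose a nonempty set $S_h\subseteq\V$, its \emph{pool}, containing $\bigcup_{i\in C_h}\mathcal{N}_i$, and put $d_h=|S_h|\geq1$. The \emph{pooled layer} adds the links needed to make
\[
\Nc_i=S_h\setminus\{i\}\qquad\text{for all } i\in C_h .
\]

\begin{lemma}
\label{lem:pool}
With a pooled layer, for all $x\in\mathbb{R}^N$ and $i,j\in C_h$,
\begin{equation}
\label{eq:key}
(\Lc x)_i-(\Lc x)_j=d_h(x_i-x_j).
\end{equation}
In particular, $\pi$ is an EEP of $\Gc$ and $\ker\Lc\subseteq\M(\pi)$.
\end{lemma}

\emph{Proof:} A term $x_i-x_i$ does not change the sum (\ref{eq:lap}). Hence, whether or not $i\in S_h$,
\[
(\Lc x)_i=d_hx_i-\sum_{l\in S_h}x_l .
\]
The last sum is the same for $i$ and $j$, which gives (\ref{eq:key}). By (\ref{eq:key}), $\Lc x\in\M(\pi)$ if and only if $x\in\M(\pi)$, and the other two claims follow. $\square$

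\begin{theorem}
\label{th:first}
For every digraph $\mathcal{G}$ and partition $\pi$, every pooled layer solves Problem~1. More precisely, for $i,j\in C_h$,
\[
x_i(t)-x_j(t)=\exp(-d_ht)\,\big(x_i(0)-x_j(0)\big).
\]
\end{theorem}

\emph{Proof:} By (\ref{eq:first}) and (\ref{eq:key}), $e=x_i-x_j$ satisfies $\dot e=-d_he$. $\square$

\begin{remark}
The \emph{smallest pools} are $S_h=\bigcup_{i\in C_h}\mathcal{N}_i$, or a single node of $C_h$ if this union is empty. With them, a link from one cell to another is added only if $\mathcal{G}$ already has a link from the first to the second. A union of cells that received no outside information therefore remains autonomous, and independent groups are not forced into a global consensus.
\end{remark}

\subsection{Numerical example}

\emph{Example 1.} The network of \cite[Example~1]{GF} has links $2\leftrightarrow3$, $7\leftrightarrow8$, $1\to4$, $3\to4$, $7\to5$, $4\to6$, $7\to6$ and $8\to6$. Its cells are $\{1\}$, $\{4\}$, $\{2,3\}$, $\{5,6\}$ and $\{7,8\}$. The smallest pools of the last three cells are $\{2,3\}$, $\{4,7,8\}$ and $\{7,8\}$, so the decay rates are $2$, $3$ and $2$. The pooled layer consists of $4\to5$ and $8\to5$, the same links that the integer program returns in \cite{GF}.

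\section{Control of second-order dynamics}
\label{sec:second}

\subsection{Controller design}

The same layers serve for Problem~2.

\begin{theorem}
\label{th:second}
For every digraph $\mathcal{G}$, partition $\pi$, real $a,b$ and pooled layer, the multi-consensus manifold of (\ref{eq:second}) is invariant. It is stable if and only if
\begin{equation}
\label{eq:exact}
k_1d_h>a,\quad k_2d_h>b\qquad\text{whenever } |C_h|\geq2 .
\end{equation}
The threshold (\ref{eq:rule}) implies stability in each of these cases:
\begin{enumerate}
\item the pools are arbitrary and $k_1,k_2\geq0$, which follows from (\ref{eq:rule}) if $a,b\geq0$;
\item all pools equal $\V$, and the gains have any sign.
\end{enumerate}
In particular, the layer whose existence is asserted in \cite[Theorem~5.2]{GF} exists for all real $a,b$.
\end{theorem}

\emph{Proof:} Take distinct $i,j\in C_h$. By (\ref{eq:second}) and (\ref{eq:key}), the difference $e=x_i-x_j$ satisfies $\dot e=v_i-v_j$ and
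\begin{equation}
\label{eq:osc}
\ddot e+(k_2d_h-b)\,\dot e+(k_1d_h-a)\,e=0 .
\end{equation}
Zero initial data give $e\equiv0$, so the manifold is invariant. Equation (\ref{eq:osc}) is exponentially stable exactly when both coefficients are positive, which is (\ref{eq:exact}).

By Lemma~\ref{lem:pool} and (\ref{eq:star}), the functional $x\mapsto x_i-x_j$ vanishes on $\M(\pi^*)$. By (\ref{eq:key}) it is thus a left eigenvector, with eigenvalue $d_h$, of the map induced on $\mathbb{R}^N/\M(\pi^*)$. Hence $d_h\in\Gamma$ and $0<\gamma\leq d_h$. In case 1), (\ref{eq:rule}) gives $k_1d_h\geq k_1\gamma>a$ and $k_2d_h\geq k_2\gamma>b$. In case 2), $\Lc=N\mathrm{I}-\mathbf{1}\mathbf{1}^T$ has $N$ as its only nonzero eigenvalue, so $\gamma=N=d_h$ and (\ref{eq:rule}) is (\ref{eq:exact}). $\square$

\begin{remark}
Equation (\ref{eq:osc}) involves one cell only. A cell with at least two nodes thus reaches agreement exactly when its own inequalities in (\ref{eq:exact}) hold, whatever the others do. This settles, for pooled layers, the partial consensus discussed in \cite{GF}. Case 2) produces global consensus and serves only to cover (\ref{eq:rule}) for every sign. For design with negative gains, one would keep the smallest pools and use (\ref{eq:exact}).
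\end{remark}

\subsection{Numerical examples}

\emph{Example 2.} In Example~1 take $a=1$ and $b=0.8$. Then (\ref{eq:exact}) reads $k_1>0.5$, $k_2>0.4$. The sufficient condition of \cite[Example~3]{GF}, where $\gamma=2$, is therefore also necessary.

\emph{Example 3.} On the same network take $a=-6$, $b=0$, $k_1=-5/2$ and $k_2=1$. Condition (\ref{eq:rule}) holds, but $e=x_5-x_6$ obeys the unstable equation $\ddot e+3\dot e-\frac32e=0$. The sign condition in case 1) thus cannot be removed, either for the smallest pools or for the layer used in \cite{GF}.

\section{Extension to layers of minimum size}
\label{sec:min}

Call a control layer \emph{minimum} if it makes $\pi$ an EEP with the fewest added links. Such layers exist by Lemma~\ref{lem:pool}, and they are the solutions of the integer program of \cite{GF}. A pooled layer may be larger, so we now treat minimum layers directly. This is where a hypothesis on roots enters.

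\subsection{Controller design}

A set of nodes is \emph{closed} if it contains the neighbors of all its elements. A \emph{root component} is a minimal nonempty closed set, or equivalently a strongly connected component that no link enters. Every nonempty closed set contains one. Intersections of closed sets are closed, so a root component lies inside every closed set that it meets. In particular, distinct root components are disjoint. We use the condition
\begin{center}
(R)\quad no cell of $\pi$ meets two different root components.
\end{center}
The term ``rooted node'' is not defined in \cite{GF}. We read it as a node of a root component, that is, a root of a reach. The hypothesis of \cite{GF} then implies (R).

Write $\overline K$ for the union of the cells that meet a set $K$. If $\pi$ is an EEP of $\Gc$, then in $\Gc$
\begin{equation}
\label{eq:sat}
K\text{ closed}\quad\Longrightarrow\quad\overline K\text{ closed}.
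\end{equation}
Indeed, if a node of a cell $C\subseteq\overline K$ has a neighbor in another cell $D$, then so does a node of $C\cap K$, and hence $D$ meets $K$.

\begin{lemma}
\label{lem:min}
If $\mathcal{G}$ satisfies (R), then $\Gc$ satisfies (R) for some minimum layer.
\end{lemma}

\emph{Proof:} Choose a minimum layer for which $\Gc$ has the fewest root components. Suppose that two of them, $K$ and $K'$, meet a common cell. Then $K'\subseteq\overline K$ by (\ref{eq:sat}).

Some added link ends in $K$. Otherwise $K$ would be a root component of $\mathcal{G}$, and $K'$, being closed in $\mathcal{G}$, would contain another one inside $\overline K$, contrary to (R).

Let $j\to i$ be such a link, so that $i,j\in K$. By symmetry $K\subseteq\overline{K'}$, so the cell of $j$ contains some $j'\in K'$. Replace $j\to i$ by $j'\to i$, which is absent because $K$ is closed. Every node keeps its number of neighbors in each cell, so the new layer is minimum.

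Only the neighbors of $i$ have changed, so $K'$ is still a root component. A root component containing $i$ would now contain $j'$ and hence equal $K'$, which is impossible. Every root component of the new digraph therefore avoids $i$, and is an old one other than $K$. Their number has decreased, a contradiction. $\square$

Let $\pi$ be an EEP of $\Gc$, and let $\mathrm{E}$ be a real $(N-Q)\times N$ matrix with kernel $\M(\pi)$. Since $\mathrm{E}\Lc$ vanishes on $\M(\pi)$, there is a matrix $\Lambda$ with $\mathrm{E}\Lc=\Lambda\mathrm{E}$. It represents the map induced on $\mathbb{R}^N/\M(\pi)$, and we call its eigenvalues \emph{transverse}.

Convergence criteria like the next one are known \cite{HLC,MR,LW}; our point is the short proof. It uses the equality case of the triangle inequality, as in Taussky's theorem \cite{taussky}, and triangularization, as in \cite{fax}.

\begin{theorem}
\label{th:min}
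Let $\Gc$ be any digraph that satisfies (R) and has $\pi$ as an EEP. Then every transverse eigenvalue has positive real part, and (\ref{eq:first}) reaches multi-consensus. The manifold of (\ref{eq:second}) is invariant, and it is stable if and only if
\[
p_\lambda(s)=s^2+(k_2\lambda-b)s+(k_1\lambda-a)
\]
has both roots in $\re s<0$ for every transverse eigenvalue $\lambda$. If these eigenvalues are real and $k_1,k_2\geq0$, then (\ref{eq:rule}) implies stability.
\end{theorem}

\emph{Proof:} Let $z\Lambda=\lambda z$ with $z$ a nonzero row vector, and put $w=z\mathrm{E}\neq0$. Then $w\Lc=\lambda w$, and $w$ sums to zero on each cell. Set $\sigma_i=|w_i|/w_i$ if $w_i\neq0$, and $\sigma_i=0$ otherwise. By (\ref{eq:lap}),
\[
\lambda\sum_i|w_i|=w\Lc\sigma=\sum_i\sum_{j\in\Nc_i}\big(|w_i|-w_i\sigma_j\big).
\]
Every term on the right has nonnegative real part. Suppose that $\re\lambda\leq0$. Then all these real parts vanish, so $\sigma_j=\sigma_i$ whenever $w_i\neq0$ and $j\in\Nc_i$. For a nonzero value $c$ of $\sigma$, the disjoint sets
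\[
U=\{i:\sigma_i=c\},\qquad U'=\{i:\sigma_i\notin\{0,c\}\}
\]
are therefore closed. Take a root component $K\subseteq U$. A cell meeting $K$ also meets $U'$, because $w$ sums to zero on it. By (\ref{eq:sat}), $\overline K\cap U'$ is a nonempty closed set. It contains a root component, which differs from $K$ and shares a cell with it. This contradicts (R), so $\re\lambda>0$.

The error $e=\mathrm{E}x$ can take any initial data. Under (\ref{eq:first}) it obeys $\dot e=-\Lambda e$, and so tends to zero. Under (\ref{eq:second}) it obeys
\[
\ddot e+(k_2\Lambda-b\mathrm{I})\dot e+(k_1\Lambda-a\mathrm{I})e=0 .
\]
This gives invariance. Triangularizing $\Lambda$ shows that the characteristic polynomial is $\prod_\lambda p_\lambda(s)$, which gives the criterion.

Finally, $\Lambda$ is invertible, so $\ker\Lc\subseteq\M(\pi)$. By (\ref{eq:star}) the left eigenvector $w$ vanishes on $\M(\pi^*)$, and hence $\lambda\in\Gamma$. If $\lambda$ is real, then $\lambda\geq\gamma>0$. For $k_1,k_2\geq0$, (\ref{eq:rule}) then makes the coefficients of $p_\lambda$ positive. $\square$

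\begin{remark}
If (R) is assumed for the original digraph, Theorem~\ref{th:min} applies to the minimum layer of Lemma~\ref{lem:min}. If it is assumed for the controlled digraph, the theorem applies to every modification that makes $\pi$ an EEP, including those with removed links in \cite[Sec.~VI]{GF}.
\end{remark}

\subsection{Numerical examples}

Example~3 shows that the sign condition in Theorem~\ref{th:min} is needed. The next two examples concern the choice of the layer and the real spectrum. Both networks are weakly connected and not rooted, as assumed in \cite{GF}.

\emph{Example 4.} Take the links $1\to3$, $4\to2$, $2\to5$, $3\to5$ and the cells $\{1,2\}$, $\{3,4\}$, $\{5\}$. The rooted nodes $1$ and $4$ lie in different cells, and each needs one new link. Adding $3\to1$ and $2\to4$ gives a minimum layer. However, $\{1,3\}$ and $\{2,4\}$ are then closed and can hold different values forever. An arbitrary solution of the integer program thus need not solve Problem~1. The exchange in Lemma~\ref{lem:min} replaces $3\to1$ by $4\to1$ and restores (R).

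\emph{Example 5.} Take the cycle $1\to2\to3\to4\to1$, the links $1\to6$, $5\to6$ and the cells $\{1,2,3,4\}$, $\{5\}$, $\{6\}$. Condition (R) holds, the minimum layer is empty, and the transverse eigenvalues are $2$ and $1\pm\mathrm{i}$. For $a=b=0$, $k_1=2$ and $k_2=1$, condition (\ref{eq:rule}) holds, but $p_{1+\mathrm{i}}(-2\mathrm{i})=0$ and the manifold is not stable. With a pooled layer, all positive gains are stabilizing by (\ref{eq:exact}).

\section{Conclusions}
\label{sec:concl}

Both control theorems of \cite{GF} follow from the identity (\ref{eq:key}). Once the agents of a cell share their sources of information, their differences obey a scalar decay equation or a scalar oscillator equation, from which the rates and the admissible gains can be read. The hypothesis on roots matters only when the number of links is minimized. Under (R), an exchange of links and one eigenvector computation handle that case as well, with the threshold (\ref{eq:rule}) valid for nonnegative gains and real transverse eigenvalues.

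\end{document}
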